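# Distribution-free risk bounds force efficient oversamplers to copy the minority class

Claude

*Autonomous unpublished manuscript*

## Abstract

Known concentration bounds for SMOTE and kernel density oversampling pay for the distance between a synthetic point and the real point it came from. They are therefore informative only when the data are nearly copied. We show, under the learning with errors assumption, that no polynomial-time method avoids this price. Suppose that an efficient oversampler in dimension $d$ reproduces the risks of linear classifiers with bias at most $\varepsilon$ for all minority distributions. Then its output lies on average within $\varepsilon d^{o(1)}$ per feature of a training point, up to a negligible term. This happens on every distribution with a few noisy features, including Gaussian and uniform distributions known in advance. Kernel density oversampling attains the trade-off, which disappears when running time is unrestricted. We derive consequences for support vector machines, kernel classifiers and validation on synthetic data.

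## 1 Introduction

Synthetic oversampling balances a training set by creating new minority examples. Two things are expected of it. It should be safe, meaning that risks computed on synthetic data stay close to true risks. It should also produce new points, since otherwise it amounts to reweighting.

Ahmad, Kalan, Portier and Stupfler (2025) proved uniform concentration bounds for SMOTE (Chawla et al., 2002) and for kernel density oversampling (KDEO). Besides the usual sampling error, each bound contains the distance by which points are moved. This is $(k/n_1)^{1/d}$ for SMOTE with $k$ neighbors and $n_1$ minority points, and a multiple of the bandwidth for KDEO. Their bound for kernel classifiers, in contrast, requires substantial smoothing. The two halves of their theory thus recommend different oversamplers.

One would hope that a better generator removes this conflict. It might produce fresh points when the minority distribution is simple, and fall back on copying when it is not. We prove that this is possible statistically and impossible in polynomial time. Our contributions are as follows.

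- **A sharp converse to the concentration inequalities.** For every efficient oversampler, the distance per feature from a synthetic point to the training set is at most $d^{o(1)}$ times its worst-case bias on linear classifiers. This holds on every distribution with a few noisy features. KDEO is therefore optimal among efficient oversamplers up to a factor $d^{o(1)}$.

- **Consequences for excess risk.** A polynomial excess risk rate for linear support vector machines already forces an oversampler that sees only the minority class to copy. Under copying, classifiers that are nearly optimal for the synthetic distribution do no better than chance on overlapping classes.

- **A gap between statistics and computation.** Without a time limit, an oversampler can match the guarantee of reweighting on all distributions and still generate fresh samples on a given one.

**Related Work.** Sakho et al. (2024) show that default SMOTE asymptotically copies the data. The bounds of Xia and Klusowski (2026) charge SMOTE a term $n_1^{-1/d}$ that random oversampling avoids. Lyu et al. (2025) correct the bias of a generator when it transfers between classes. Hassanat et al. (2026) find little empirical gain from 91 oversamplers. These works do not constrain the novelty of arbitrary generators. Information-theoretic trade-offs are known when accuracy is required for *all* bounded functions (Bickel and Ritov, 2003; *Copying up to coincidence*, 2026). Proposition 5 shows that linear classifiers pose no such obstacle above the sampling error.

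The closest results are cryptographic. Using signatures, Dwork et al. (2009) and Ullman and Vadhan (2020) construct databases on which efficient and accurate synthetic data must reveal a record. Risteski and Vuong (2026) construct Ising models on which efficient generators memorize or output atypical points. These theorems concern specially built distributions, and leave a generator free to behave well on ordinary ones. Our conclusion holds on the ordinary distributions themselves, and is quantitatively sharp.

From Dwork et al. and Ullman and Vadhan we take the idea of enforcing a signature through simple queries. We combine it with steganographic sampling (Hopper et al., 2002) and multi-slot lattice encryption (Regev, 2009; Peikert et al., 2008). Hidden periodic directions come from Bruna et al. (2021), and were used for undetectable backdoors by Goldwasser et al. (2022).

**Outline.** Section 2 defines bias and novelty. Section 3 states the results, which are proved in the Appendix.

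## 2 Problem setting

### 2.1 Background

We condition on the class sizes. The minority sample $X_1,\dots,X_{n_1}$ is i.i.d. from $\mathbb P_1$, and an independent majority sample of size $n_0$ is drawn from $\mathbb P_0$. For a loss $\ell$, the AM-risk is
$$R_{1/2}(g)=\tfrac12\mathbb E_1[\ell(g(X))]+\tfrac12\mathbb E_0[\ell(-g(X))].$$

Throughout, $d\to\infty$ and the sample sizes are bounded by an arbitrary polynomial in $d$. Minority features take values in a Borel set $\mathcal X\subset[-\log d,\log d]^d$, such as $\{0,1\}^d$ or the whole cube. Gaussian laws are truncated to this cube, which changes them negligibly. We write $x^{(j)}$ for the $j$th feature of $x$, and $QG=\int G\,dQ$.

Let $\rho(t)=\min(1,\max(0,t))$. The ramp losses of linear classifiers form the bounded Lipschitz class
$$\mathcal F=\{x\mapsto\rho(\langle\theta,x\rangle+t):\ \|\theta\|_2\le1,\ t\in\mathbb R\}.$$
Put $\|Q-Q'\|_{\mathcal F}=\sup_{G\in\mathcal F}|QG-Q'G|$.

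### 2.2 Oversampling techniques

An oversampler $\mathcal A$ turns the minority sample into a possibly random law $\hat{\mathbb P}_1$, from which synthetic points $X^*$ are drawn independently. It is *efficient* if training and drawing one point can be done by a randomized circuit of size polynomial in $d$. The circuit reads and writes fixed-point numbers of polynomial length. It may also read independent data with a fixed law, such as the majority sample. This covers SMOTE, ADASYN, Borderline-SMOTE and generative networks trained for polynomial time.

**Definition 1.** The *bias* of $\mathcal A$ and its *novelty* on $\mathbb P_1$ are
$$b(\mathcal A)=\sup_{Q}\sup_{G\in\mathcal F}\big|\mathbb E_Q[G(X^*)]-QG\big|,\qquad \nu(\mathcal A,\mathbb P_1)=\mathbb E_{\mathbb P_1}\Big[1\wedge\min_i\frac{\|X^*-X_i\|_2}{\sqrt d}\Big].$$
Here $Q$ ranges over the laws on $\mathcal X$, and $\mathbb E_Q$ averages over a minority sample from $Q$ and all other randomness.

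Small bias is a weak requirement, since it follows from any distribution-free concentration bound over $\mathcal F$. Moreover,
$$\rho(t)=t_+-(t-1)_+=\int_0^1 1_{\{t>u\}}\,du,$$
so $b$ is at most twice the analogous bias for the hinge loss, and at most that for the 0–1 loss.

**Random oversampling** has $b=\nu=0$. In examples we ignore exponentially small rounding errors.

**KDEO** adds $\mathcal N(0,h^2I_d)$ noise to a uniformly chosen minority point, so $b\le h$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence $X^*$ falls within $h\sqrt d/2$ of the sample with probability at most $n_1(\sqrt e/2)^d$. For $h\le1$ and large $d$, this gives
$$b\le h\quad\text{and}\quad\nu\ge h/4\quad\text{for every }\mathbb P_1.\tag{1}$$

## 3 Main results

### 3.1 A converse to the concentration inequalities

We ask that a small number of features carry some independent noise.

**Assumption 1.** There are a latent variable $W$, a set $J$ of at least $d^{c_0}$ features for a constant $c_0>0$, and $\sigma\in[d^{-O(1)},1]$ with the following properties under $\mathbb P_1$. The features outside $J$ are functions of $W$. Given $W$, the features in $J$ are independent, and a conditionally independent copy $X'$ of $X$ satisfies
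$$\mathbb P\big(|X^{(j)}-X'^{(j)}|\ge\sigma\mid W\big)\ge1/\log d,\qquad j\in J.$$

The assumption holds with constant $\sigma$ for i.i.d. Gaussian, uniform or Bernoulli features. It holds for Ising models with bounded degrees and parameters, by taking $J$ to be an independent set of the graph. It also holds for an *arbitrary* law after independent $\pm\sigma$ noise is added to $d^{c_0}$ features, provided the result stays in $\mathcal X$.

The second assumption is learning with errors (LWE; Regev, 2009), in its standard short-secret form (Applebaum et al., 2009). Let $\chi$ be the discrete Gaussian on $\mathbb Z$ with parameter $3\sqrt\lambda$, conditioned on $[-\lambda,\lambda]$.

**Assumption 2.** Let the prime $q\ge\lambda^3$ and the integer $N$ be polynomially bounded in $\lambda$. Draw independently $s\sim\chi^\lambda$, $e_i\sim\chi$, and $a_i$ uniform on $\mathbb Z_q^\lambda$. Then polynomial-size circuits distinguish $(a_i,\langle a_i,s\rangle+e_i \bmod q)_{i\le N}$ from uniform with advantage at most $\lambda^{-\omega(1)}$.

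The *subexponential form* allows $q$, $N$ and the circuit size to reach $2^{\lambda^c}$, with advantage $2^{-\lambda^c}$, for some $c>0$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal A$ is efficient. For all constants $\gamma,K>0$ and all large $d$,*
$$\nu(\mathcal A,\mathbb P_1)\le d^{\gamma}\sigma^{-2}\,b(\mathcal A)+d^{-K}.$$
*Moreover, there is a random index $I$ such that $\mathbb E[1\wedge|X^{*(j)}-X_I^{(j)}|]$ obeys the same bound for every feature $j$. Under the subexponential form of Assumption 2, $d^\gamma$ can be replaced by $(\log d)^C$, where $C$ depends only on $c$.*

For constant $\sigma$, Theorem 1 and (1) determine the trade-off. At any inverse-polynomial bias $\varepsilon$, the largest novelty that an efficient oversampler can achieve on $\mathbb P_1$ is $\varepsilon d^{o(1)}$. This remains true if the oversampler is designed for $\mathbb P_1$ and can sample from it exactly.

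The proof builds a law $Q$ that no efficient algorithm can tell from $\mathbb P_1$. A point from $Q$ carries, in a few noisy features, an encrypted signature on some of its own projections. Decryption is linear, so each step of signature verification constrains a one-dimensional projection. An oversampler with small bias must nearly satisfy all these constraints. It cannot forge signatures, so it reproduces the signed projections of a training point. That event can be recognized without the keys, and so it also occurs under $\mathbb P_1$.

**Remark 1 (Reduction to reweighting).** Let $w_i$ be the $\hat{\mathbb P}_1$-mass of the Voronoi cell of $X_i$. Taking the supremum over all $L$-Lipschitz functions bounded by $B$,
$$\mathbb E\sup_G\Big|\hat{\mathbb P}_1G-\sum_iw_iG(X_i)\Big|\le\max(2B,L\sqrt d)\,\nu(\mathcal A,\mathbb P_1).$$
Sufficiently small bias on linear classifiers thus makes the synthetic risk a reweighted empirical risk for all Lipschitz classes at once.

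**Remark 2 (Smooth densities).** It suffices to assume small bias on smooth laws. Let $K_h$ be a product of identical smooth symmetric kernels supported on $[-h,h]$, and let $b_h$ be the bias of $\mathcal A$ over the laws $Q*K_h$ only. Adding $K_h$-noise to the input and then running $\mathcal A$ has bias at most $b_h+h$. Therefore
$$\nu(\mathcal A,\mathbb P_1*K_h)\le d^\gamma\sigma^{-2}(b_h+h)+h+d^{-K}.$$

For shallow neural networks, generating new points causes the largest possible bias.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $X^*$ lies in the cube and that, under $\mathbb P_1$, $\min_i\|X^*-X_i\|_2\ge\delta\sqrt d$ with probability tending to one, for a constant $\delta>0$. For every $\gamma>0$ there are a law $Q$ on $\mathcal X$ and a one-hidden-layer ReLU network $g$ with at most $d^\gamma/\sigma$ units such that*
$$Q(g>0)\to1\qquad\text{and}\qquad\mathbb P_Q\big(g(X^*)>0\big)\to0.$$

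### 3.2 Consequences for excess risk

One might give up concentration and ask only that a standard convex learner work well. Consider the support vector machine that minimizes the empirical hinge AM-risk, on synthetic and majority points, over
$$\mathcal G_\omega=\{x\mapsto\langle w,x\rangle+t:\ \|w\|_2\le\omega,\ t\in\mathbb R\}.$$
Let $\mathcal E(\mathcal A)$ be the supremum of its expected excess risk in $\mathcal G_\omega$. The supremum is over $\omega>0$ and all pairs of class distributions supported in the ball of radius $3/\omega$, with the minority law on $\mathcal X$. For reweighting with $n_0\ge n_1$, the usual Rademacher bound gives $\mathcal E=O(n_1^{-1/2})$.

**Corollary 3.** *Suppose that $\mathcal A$ does not use the majority sample, and that $D\ge1$ bounds the norms of its outputs and of the points of $\mathcal X$. Then*
$$b(\mathcal A)\le54\,D\,\big(\mathcal E(\mathcal A)+1/n_0\big)^{1/4}.$$
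*In particular, suppose that the assumptions of Theorem 1 hold, that $D$ is polynomial, and that $\mathcal E(\mathcal A)\le d^{O(1)}n_1^{-c}$ for some $c>0$. Then $\nu(\mathcal A,\mathbb P_1)\to0$ as soon as $n_0\ge n_1\ge d^{C}$ for a large enough constant $C$.*

We turn to nonparametric rules. For a $\{0,1\}$-valued classifier, define the synthetic risk
$$R^*_{1/2}(g)=\tfrac12\hat{\mathbb P}_1(g=0)+\tfrac12\mathbb P_0(g=1).$$
This is the quantity that a flexible learner tries to minimize. It is also what validation on held-out synthetic points estimates.

**Corollary 4.** *Under the assumptions of Theorem 1, let $b(\mathcal A)\le\sigma^2d^{-c}$ for some $c>0$. Suppose that the class densities satisfy $f_0,f_1\le M^d$ and $\int f_1^2/f_0\le M$ for a constant $M$.*

*(i) Every data-dependent classifier with $\mathbb E[R^*_{1/2}(\hat g)-\inf_gR^*_{1/2}(g)]\to0$ has expected true 0–1 AM-risk tending to $1/2$.*

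*(ii) Let $n_1/n_0\to0$. Let $\hat g$ be the kernel smoothing plug-in rule trained on $n_0$ synthetic points and the majority sample, with the uniform kernel on a ball of radius $\sqrt d/(15M)$. Its expected synthetic risk tends to $0$, while its expected true risk tends to $1/2$.*

The density conditions hold for $\mathcal N(0,I_d)$ and $\mathcal N(\mu,I_d)$ with $\|\mu\|_2$ fixed, where the Bayes risk can be any constant below $1/2$. With polynomial sample sizes, no efficient oversampler therefore serves both kinds of learner studied by Ahmad et al. This is so even if the nonparametric guarantee is requested at a single known pair of distributions.

### 3.3 The role of computation

Neither efficiency nor vanishing bias can be dropped from these conclusions.

**Proposition 5.** *(i) For every $\mathbb P_1$, there is an oversampler with $\sup_Q\mathbb E_Q\|\hat{\mathbb P}_1-Q\|_{\mathcal F}=O(\sqrt{d/n_1})$ that returns $\hat{\mathbb P}_1=\mathbb P_1$ with probability at least $1-e^{-d}$ under $\mathbb P_1$.*

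*(ii) Let $\mathbb P_1$ be uniform on $\mathcal X=\{-1,1\}^d$. For every constant $\varepsilon>0$, there are a polynomial $n_1$ and an efficient oversampler with $b\le\varepsilon$ that returns $\hat{\mathbb P}_1=\mathbb P_1$ with probability tending to one under $\mathbb P_1$.*

**Remark 3 (Scope).** The impossibility results are conditional on LWE and asymptotic in $d$. They do not conflict with consistency in fixed dimension. They also leave room for generators whose guarantee is restricted to a structured family of distributions, or to a quadratic loss, for which matching two moments is enough.

# Appendix

Appendix A collects auxiliary results, and Appendix B constructs the signed distribution. Appendices C and D prove the theorems. Appendix E proves the corollaries, and Appendix F proves Proposition 5.

## A Auxiliary results

### A.1 Parameters and signatures

Take $\lambda=\lceil d^{\gamma'}\rceil$ for a small constant $\gamma'>0$. In the subexponential case, take instead $\lambda=\lceil(\log d)^{C'}\rceil$ for a large constant $C'$. Fix a prime $q\in[d^{K+3},4d^{K+3}]$.

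We write $\mathrm{negl}$ for a quantity that is $d^{-\omega(1)}$; examples are $e^{-\lambda}$ and $2^{-\lambda}$. Exponents in $\lambda^{O(1)}$ are absolute constants. By the choice of $\lambda$, every such factor is eventually below $d^{\min(\gamma,c_0,1)/4}$.

Assumption 2 implies the existence of one-way functions, and hence of a stateless signature scheme (Rompel, 1990; Goldreich, 2004, Section 6.4). We use the following properties.

- Messages have $\lambda(\lambda+1)$ bits.
- Verification is a deterministic NAND circuit with $\lambda^{O(1)}$ wires. Its inputs are the public key, the message and the signature, and it accepts every honest signature.
- Given the public key and signatures of polynomially many messages fixed in advance, a circuit of size polynomial in $d$ signs a new message with negligible probability.

The reductions behind this scheme have polynomial loss. The last property therefore also holds for the polylogarithmic choice of $\lambda$ under the subexponential assumption.

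### A.2 Three lemmas

Write $\|t\|_{\mathbb T}=\operatorname{dist}(t,\mathbb Z)$, and $\{t\}$ for the fractional part. The *size* of an affine form is the larger of its gradient norm and its maximal absolute value on the cube. A *block* is a set of $\lambda^2$ features in $J$.

The first lemma is a version of the leftover hash lemma (Håstad et al., 1999).

**Lemma 1.** *Every block admits an affine form $\phi$ in its features, of size at most $3\lambda^4/\sigma$, with the following property. The conditional law $(p_c(W))_{c\in\mathbb Z_q}$ of the digit $\lfloor q\{\phi(X)\}\rfloor$ satisfies*
$$\mathbb E\sum_c\big(p_c(W)-1/q\big)^2\le4e^{-\lambda}.$$

*Proof.* Choose $\phi(x)=\langle v,x\rangle+v_0$ at random, where $v$ has i.i.d. $\mathcal N(0,\lambda^2/\sigma^2)$ entries on the block and $v_0$ is uniform on $[0,1)$.

Suppose that $x$ and $x'$ differ by at least $\sigma$ in some feature of the block. Then $\phi(x)-\phi(x')$ is Gaussian with standard deviation at least $\lambda$. Modulo one, its density is at most $1+2\sum_{k\ge1}e^{-2\pi^2k^2\lambda^2}\le1+e^{-\lambda}$. Since $\{\phi(x)\}$ is uniform and independent of $v$, the two digits coincide with probability at most $(1+e^{-\lambda})/q$.

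Conditionally independent copies $X,X'$ fail to differ in this way with probability at most $e^{-\lambda^2/\log d}\le e^{-\lambda}$. The quantity in the statement is the probability that their digits coincide, minus $1/q$. Its mean over $\phi$ is thus at most $2e^{-\lambda}$.

By Markov's inequality, it is at most $4e^{-\lambda}$ with probability at least $1/2$. Likewise, $\|v\|_2\le2\lambda^2/\sigma$ with probability at least $3/4$. A form with both properties has size at most $(2\lambda^2/\sigma)\lambda\log d+1\le3\lambda^4/\sigma$. ∎

We fix such a form for each block. Its digit is, on average over $W$, within negligible total variation of uniform. All the $p_c(W)$ are positive except with probability at most $4q^2e^{-\lambda}$.

**Lemma 2.** *Let $\psi(t)=\operatorname{dist}(t,S+\mathbb Z)$ with $1\le|S|\le4$. Let $L$ be affine with gradient norm at most an integer $\Lambda\ge1$. If $\|Q^*-Q\|_{\mathcal F}\le b$ and $Q(|L|>\Lambda)\le\tau$, then*
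$$Q^*\psi(L)\le Q\psi(L)+800\Lambda^2(b+\tau).$$

*Proof.* The functions $\rho(\pm L/\Lambda-1)$ belong to $\mathcal F$, so $Q^*(|L|>2\Lambda)\le\tau+2b$.

The function $\psi$ has slopes $\pm1$ and at most eight kinks per period. On $[-2\Lambda,2\Lambda]$ it therefore coincides with
$$\tilde\psi(t)=\psi(-2\Lambda)+4\Lambda\sum_kc_k\,\rho\Big(\frac{t-t_k}{4\Lambda}\Big),$$
where there are at most $32\Lambda+1$ terms, $|c_k|\le2$ and $|t_k|\le2\Lambda$. The ramp coefficients have total absolute value at most $A=264\Lambda^2$. Hence $Q^*\tilde\psi(L)-Q\tilde\psi(L)\le Ab$. Also $|\psi-\tilde\psi|\le(A+1)1_{\{|t|>2\Lambda\}}$. The total error is at most $Ab+(A+1)(2\tau+2b)$. ∎

**Lemma 3.** *Let $u$ be uniform on $[0,1]$, and let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$. For $y\in\mathbb R$ and $x\in\mathbb R^d$,*
$$\mathbb E\|uy\|_{\mathbb T}\ge\frac{1\wedge|y|}{8},\qquad\mathbb E\big[1\wedge|\langle\theta,x\rangle|\big]\ge\frac3{32}\Big(1\wedge\frac{\|x\|_2}{\sqrt d}\Big).$$
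*If $x$ is in the cube, then $\mathbb P(|\langle\theta,x\rangle|>\lambda^2)\le2e^{-\lambda^2/2}$.*

*Proof.* The first expectation equals $|y|/2$ if $|y|\le1/2$. Otherwise it is at least $\lfloor2|y|\rfloor/(8|y|)\ge1/8$. The fourth moment of $\langle\theta,x\rangle$ is at most three times its squared variance. By the Paley–Zygmund inequality, $|\langle\theta,x\rangle|\ge\|x\|_2/(2\sqrt d)$ with probability at least $3/16$, which gives the second bound. The last claim is Hoeffding's inequality. ∎

## B The signed distribution

Let $\ell_0$ be the number of wires in the verification circuit plus the number of message bits, and put $r=\lambda+\ell_0=\lambda^{O(1)}$. Fix $r$ disjoint blocks, called *carriers*, with forms $\phi_1,\dots,\phi_r$. Let $L_0,\dots,L_\lambda$ be affine forms of polynomial size that involve no carrier feature. Define
$$\Delta=\min_{i\le n_1}\ \max_{0\le t\le\lambda}\|L_t(X^*)-L_t(X_i)\|_{\mathbb T}.$$

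**Proposition 6.** *There are a random key $\kappa$, laws $Q_\kappa$ on $\mathcal X$, and functions*
$$V_\kappa(x)=\sum_{(L,S)}\operatorname{dist}(L(x),S+\mathbb Z),$$
*with $\lambda^{O(1)}$ terms and $1\le|S|\le4$, that have the following properties. Here $\mathbb P'$ and $\mathbb E'$ refer to drawing $\kappa$ and then running $\mathcal A$ on an i.i.d. sample from $Q_\kappa$.*

*(a) Each $L$ is an affine form of size at most $200\lambda^7/\sigma$, possibly plus one of the $L_t$. The non-carrier features have the same joint law under $Q_\kappa$ and $\mathbb P_1$.*

*(b) Uniformly in $\kappa$, $V_\kappa\le\lambda^{O(1)}/q$ outside a set of negligible $Q_\kappa$-measure.*

*(c) $\mathbb P'\big(\Delta>65\lambda V_\kappa(X^*)+2^{-\lambda}\big)=\mathrm{negl}$.*

*(d) For fixed $\alpha,\beta\in\mathbb R$, $\big|\mathbb E'\rho(\alpha\Delta+\beta)-\mathbb E_{\mathbb P_1}\rho(\alpha\Delta+\beta)\big|=\mathrm{negl}$.*

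*The negligible terms are uniform over forms $L_t$ obeying a given polynomial size bound.*

*Proof.* **Construction.** We use $\ell_0$ *slots*. Each wire has a slot of amplitude $1/8$. Message bits are indexed by pairs $(t,k)$ with $0\le t\le\lambda$ and $1\le k\le\lambda$. Bit $(t,k)$ has a second slot, of amplitude $\alpha_k=2^{-k}/32$.

The key $\kappa$ consists of a signature key pair and independent secrets $s_1,\dots,s_{\ell_0}\sim\chi^\lambda$. A point from $Q_\kappa$ is drawn in four steps.

1. Draw $W$ and the non-carrier features as under $\mathbb P_1$. Let message bit $(t,k)$ be the $k$th binary digit of $\{L_t(X)\}$.
2. Sign this message and evaluate the verification circuit. For each slot $j$, let $y_j$ be its amplitude times the value of its bit.
3. Draw $a$ uniform on $\mathbb Z_q^\lambda$ and independent $e_j\sim\chi$. Set
$$c=\Big(a,\ \big(\langle a,s_j\rangle+e_j+\lfloor qy_j\rfloor\big)_{j\le\ell_0}\Big)\in\mathbb Z_q^r.$$
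4. Independently for each $j\le r$, draw carrier $j$ from its law given $W$ and given that its digit equals $c_j$.

Call $W$ *bad* if some digit of some carrier has conditional probability zero. In that case, step 4 conditions on $W$ only. This event has negligible probability. The law $Q_\kappa$ is absolutely continuous with respect to $\mathbb P_1$, so it is a law on $\mathcal X$.

Define the decoding forms
$$D_j=\phi_{\lambda+j}-\sum_{k\le\lambda}s_{jk}\phi_k,$$
which have size at most $6\lambda^6/\sigma$. If $W$ is not bad, then $\phi_k(X)\equiv(c_k+u_k)/q$ modulo one, with $u_k\in[0,1)$. The secrets are integers, so $\langle a,s_j\rangle$ cancels and
$$\|D_j(X)-y_j\|_{\mathbb T}\le(\lambda+1+\lambda^2)/q\le2\lambda^2/q.\tag{2}$$

Write $D_w$ for the form of wire $w$, and $D_{t,k}$ for the form of the second slot of bit $(t,k)$. The pairs $(L,S)$ in $V_\kappa$ are the following.

- **T1.** For each wire, $(D_w,\{0,1/8\})$. For a public-key wire or the output wire, replace the set by $\{z/8\}$, where $z$ is the key bit or $1$, respectively.
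- **T2.** For each gate with inputs $u,v$ and output $w$, the form $D_u+2D_v+4D_w$ with $S=\{3/8,4/8,5/8,6/8\}$. These four values encode the NAND truth table.
- **T3.** For each message bit $(t,k)$, carried by wire $w$, the pairs $(D_{t,k},\{0,\alpha_k\})$ and $(D_{t,k}+D_w,\{0,\alpha_k+1/8\})$.
- **T4.** For each $t$, the pair $(L_t-32\sum_kD_{t,k},\{0\})$.

Property (a) is immediate. By (2), each term of $V_\kappa(X)$ is at most $64\lambda^3/q+2^{-\lambda}$ unless $W$ is bad. This proves (b).

**Decoding.** Let $x\in\mathbb R^d$ satisfy $V:=V_\kappa(x)<1/100$. By T1, each wire has a unique bit $z_w$ with $\|D_w(x)-z_w/8\|_{\mathbb T}\le V$. The key bits are correct, and the output bit is $1$.

By T2, $(z_u+2z_v+4z_w)/8$ is within $8V<1/8$ of an allowed value modulo one, and hence equals it. All gates are thus evaluated correctly. The bits therefore contain a message and a valid signature for it.

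Consider message bit $(t,k)$, with decoded value $z$. By T3, there are bits $z',z''$ with
$$\|D_{t,k}(x)-\alpha_kz'\|_{\mathbb T}\le V,\qquad\|D_{t,k}(x)+D_w(x)-(\alpha_k+1/8)z''\|_{\mathbb T}\le V.$$
Then $\|(z-z'')/8\|_{\mathbb T}\le3V+\alpha_k<1/8$, so $z''=z$. It follows that $\|D_{t,k}(x)-\alpha_kz\|_{\mathbb T}\le2V$. Denoting the decoded message by $(z_{t,k})$, T4 gives
$$\Big\|L_t(x)-\sum_k2^{-k}z_{t,k}\Big\|_{\mathbb T}\le V+64\lambda V\le65\lambda V.\tag{3}$$

**Simulation.** Both reductions below must simulate the input of $\mathcal A$, although $\mathbb P_1$ need not be efficiently samplable. For each $i\le n_1$, draw in advance $W_i$ and the non-carrier features of $X_i$. For each carrier $j$ and each possible digit in $\mathbb Z_q$, also draw one outcome of step 4. Draw as well the coins and auxiliary data of $\mathcal A$.

After rounding, these draws form a table of polynomial size, because $q$ is polynomial. The table is independent of $\kappa$. We append the messages, together with the numbers $L_t(X_i)$ to sufficient precision. Given the vectors $c$, the input of $\mathcal A$ is obtained by table lookup.

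By averaging, the table can be hardwired into a circuit without reducing its success probability or advantage. The output $X^*$ has polynomial bit length. The circuit can therefore evaluate any hardwired affine form at $X^*$ to accuracy $2^{-d}$.

**Proof of (c).** If $V_\kappa(X^*)\ge1/100$, then $\Delta\le1/2\le65\lambda V_\kappa(X^*)$. Otherwise $X^*$ decodes to a validly signed message. If this is the message of some $X_i$, then (3) gives $\Delta\le65\lambda V_\kappa(X^*)+2^{-\lambda}$. The event in (c) thus implies that $X^*$ decodes to a forgery.

Consider a forger that holds the table, the secrets $s_j$, and the variables $a,e_j$ for each point. It receives the public key and signatures of the $n_1$ messages. It then completes steps 2–4, runs $\mathcal A$, and decodes $X^*$ by rounding the $D_w(X^*)$. The simulation is exact, so the event in (c) has negligible probability.

**Proof of (d).** Replace the secrets one at a time and apply Assumption 2. This shows that the $n_1$ vectors $(a,(\langle a,s_j\rangle+e_j)_j)$ are jointly indistinguishable from uniform.

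Consider a distinguisher that holds the table and the integers $\lfloor qy_j\rfloor$ for each point. These depend on the signature keys, but not on the $s_j$. It adds the integers to its challenge to obtain the vectors $c$, and runs $\mathcal A$. It then accepts with probability $\rho(\alpha\Delta+\beta)$, up to an exponentially small error.

On an LWE challenge, it simulates $\mathbb P'$. On a uniform challenge, the vectors $c$ are uniform and independent of the table. Under $\mathbb P_1$, the carrier digits are independent given $W$ and the non-carrier features, and are nearly uniform by Lemma 1. The simulated sample is therefore within negligible total variation of an i.i.d. sample from $\mathbb P_1$. This proves (d).

Finally, the circuit sizes do not depend on the particular forms $L_t$. Applying the argument to a nearly worst choice for each $d$ gives uniformity. ∎

## C Proof of Theorem 1

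Write $b=b(\mathcal A)$. Choose $2r+\lambda$ disjoint blocks, which is possible since $|J|\ge d^{c_0}$. They provide two families of $r$ carriers, and $\lambda$ further blocks whose forms we take as $L_1,\dots,L_\lambda$. Unless otherwise indicated, probabilities are under $\mathbb P_1$.

**Step 1: the index.** Let $I$ minimize $\max_{1\le t\le\lambda}\|L_t(X^*)-L_t(X_i)\|_{\mathbb T}$ over $i$. Let $E$ be the event that
$$\max_{1\le t\le\lambda}\|L_t(X_i)-L_t(X_{i'})\|_{\mathbb T}>1/8\quad\text{for all }i\ne i'.$$
Two independent uniform digits are within cyclic distance $q/8+1$ with probability at most $1/2$. By Lemma 1 and conditional independence of the blocks,
$$\mathbb P(E^c)\le n_1^2(2^{-\lambda}+\mathrm{negl})=\mathrm{negl}.$$

Fix any $L_0$. Suppose that $E$ holds and that $\Delta<1/16$ is attained at $i$. Then $X_i$ and $X_I$ are both within $1/16$ of $X^*$ in each of $L_1,\dots,L_\lambda$ modulo one, so $i=I$. If instead $\Delta\ge1/16$, then $8\Delta\ge1/2$. In both cases, on $E$,
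$$\|L_0(X^*)-L_0(X_I)\|_{\mathbb T}\le8\Delta.\tag{4}$$

**Step 2: one direction.** Fix $\theta$ with $\|\theta\|_2\le1$, and put $\tau(\theta)=\mathbb P_1(|\langle\theta,X\rangle|>\lambda^2)$. Write $\theta=\theta'+\theta''$, where $\theta''$ is the restriction of $\theta$ to the first carrier family. On the cube, $|\langle\theta'',x\rangle|\le\lambda^2\sqrt r$.

For $u\in[0,1]$, apply Proposition 6 with the first carrier family and $L_0=u\langle\theta',\cdot\rangle$. By (a), there is an integer $\Lambda=\lambda^{O(1)}/\sigma$ such that every form $L$ in $V_\kappa$ has gradient norm at most $\Lambda$ and satisfies $Q_\kappa(|L|>\Lambda)\le\tau(\theta)$.

For each fixed $\kappa$, the law of $X^*$ under $Q_\kappa$ is within $b$ of $Q_\kappa$ in $\|\cdot\|_{\mathcal F}$, by Definition 1. Apply Lemma 2 to each term of $V_\kappa$, and use (b) and $V_\kappa\le\lambda^{O(1)}$. This gives
$$\mathbb E'V_\kappa(X^*)\le\lambda^{O(1)}\big(\sigma^{-2}(b+\tau(\theta))+1/q\big)+\mathrm{negl}.$$

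By (c), a bound of the same form holds for $\mathbb E'\Delta$. By (d) with $\alpha=1$ and $\beta=0$, it holds for $\mathbb E\Delta$. By (4), it holds for $\mathbb E\|u\langle\theta',X^*-X_I\rangle\|_{\mathbb T}$. Averaging over $u$ with Lemma 3, it holds for $\mathbb E[1\wedge|\langle\theta',X^*-X_I\rangle|]$.

The same argument applies to $\theta''$ with the second carrier family, and the index $I$ is unchanged. Adding the two bounds gives, uniformly in $\theta$,
$$\mathbb E\big[1\wedge|\langle\theta,X^*-X_I\rangle|\big]\le\lambda^{O(1)}\big(\sigma^{-2}(b+\tau(\theta))+1/q\big)+\mathrm{negl}.\tag{5}$$

**Step 3: conclusion.** For a coordinate vector, $\tau(\theta)=0$, and (5) gives the bound for each feature. Next, average (5) over $\theta$ uniform on $\{\pm d^{-1/2}\}^d$. By Lemma 3, the left side is at least $(3/32)\,\nu(\mathcal A,\mathbb P_1)$, and the mean of $\tau(\theta)$ is negligible. Since $\sigma^{-1}$ is polynomial, the choices of $\lambda$ and $q$ complete the proof. ∎

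## D Proof of Theorem 2

Take $K=1$ and fix one carrier family. For $0\le t\le\lambda$, let $L_t=u_t\langle\theta_t,\cdot\rangle$, where the $(u_t,\theta_t)$ are independent and distributed as in Lemma 3, with the carrier coordinates set to zero. Probabilities below include this choice.

Carriers contribute at most $2\lambda^2\sqrt r=o(\sqrt d)$ to distances in the cube. Under $\mathbb P_1$, with probability tending to one, $X^*$ is thus at distance at least $\delta\sqrt d/2$ from every $X_i$ in the remaining features. Condition on such an outcome, which is independent of the forms.

Put $a=(1\wedge\delta/2)/200$. By Lemma 3, $\|L_t(X^*-X_i)\|_{\mathbb T}$ has mean at least $2a$. It is at most $1/2$, so it exceeds $a$ with probability at least $2a$, independently over $t$. Hence
$$\mathbb P_{\mathbb P_1}(\Delta\le a)\le n_1(1-2a)^\lambda+o(1)\to0.$$

Property (d), applied to $\rho(2\Delta/a-1)$, gives $\mathbb P'(\Delta\le a/2)\to0$. By (c), $V_\kappa(X^*)>a/(200\lambda)$ with $\mathbb P'$-probability tending to one. For a real point $X\sim Q_\kappa$, (b) gives $V_\kappa(X)<a/(200\lambda)$ with probability tending to one. By (a) and Lemma 3, all forms in $V_\kappa$ also satisfy $|L(X)|\le\Lambda:=201\lambda^7/\sigma$ with probability tending to one.

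Modify each function $\operatorname{dist}(\cdot,S+\mathbb Z)$ outside $[-\Lambda,\Lambda]$ so that it grows with unit slope away from this interval. This can only increase it, and leaves $O(\Lambda)$ kinks. The resulting sum $\tilde V_\kappa\ge V_\kappa$ is a one-hidden-layer ReLU network with $\lambda^{O(1)}/\sigma$ units.

Set $g=a/(200\lambda)-\tilde V_\kappa$. We have shown that
$$Q_\kappa(g\le0)+\mathbb P_{Q_\kappa}\big(g(X^*)>0\big)$$
tends to zero on average over $\kappa$ and the forms. Fix a choice for which it is at most its average. ∎

## E Proof of Corollaries 3 and 4

**Corollary 3.** Let $\zeta=(\mathcal E(\mathcal A)+1/n_0)^{1/2}$. We may assume $\zeta\le1$, since $b\le1$. Fix a minority law $Q$ and a unit vector $\theta$. Put $\omega=\zeta/D$ and $T(x)=\omega\langle\theta,x\rangle$, so that $|T|\le\zeta$ at real and synthetic minority points. Let $H(t)=Q(t-T)_+$, and let $\hat H(t)$ be the corresponding average over the synthetic sample.

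For $p\in[0,1]$, let the majority law put mass $p$ at $-\theta/\omega$ and mass $1-p$ at $-3\theta/\omega$. The oversampler does not see the majority, so one synthetic sample serves for every $p$.

Write the trained classifier as $\hat g=\omega\langle w,\cdot\rangle+\beta$ with $\|w\|_2\le1$. Put $s=\|\theta-w\|_2$ and $g'=T+\beta+\zeta s$. Then $g'\ge\hat g$ on the ball of radius $D$. At both majority points,
$$g'-\hat g\le-(1-\langle w,\theta\rangle)+\zeta s\le-s^2/2+\zeta s\le\zeta^2/2.$$
Passing from $\hat g$ to $g'$ thus increases twice the risk, true or empirical, by at most $\zeta^2/2$.

Write $g'=T+1-t$. Twice its true risk is
$$H(t)+p(1-t)_++(1-p)(-1-t)_+.$$
Clipping $t$ to $[-\zeta,\zeta]$ does not increase this expression, and on that interval it equals $H(t)-pt+p$. The same holds empirically, with $\hat H$ and the observed frequency $\hat p$.

The clipped value $t_p$ therefore minimizes both $H(t)-pt$ and $\hat H(t)-pt$ over $[-\zeta,\zeta]$ up to a random error $\eta_p$, where
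$$\mathbb E\eta_p\le2\mathcal E(\mathcal A)+\zeta^2+2\zeta\,\mathbb E|\hat p-p|\le4\zeta^2.$$

Let $\Psi(p)=\max_{|t|\le\zeta}(pt-H(t))$, and define $\hat\Psi$ likewise. Both are $\zeta$-Lipschitz and vanish at zero. On the grid $p_j=j/k$, approximate optimality gives
$$t_{p_j}/k-\eta_{p_j}\le\Psi(p_{j+1})-\Psi(p_j)\le t_{p_{j+1}}/k+\eta_{p_{j+1}},$$
and the same inequalities hold for $\hat\Psi$. Summing them places $\Psi(p_j)$ and $\hat\Psi(p_j)$ in a common interval of length at most $2\zeta/k+2\sum_{i=0}^k\eta_{p_i}$. With $k=\lceil\zeta^{-1/2}\rceil$, we obtain
$$\mathbb E\sup_{p\in[0,1]}|\Psi(p)-\hat\Psi(p)|\le3\zeta/k+8(k+1)\zeta^2\le27\zeta^{3/2}.$$

By convex duality, $H(t)=\max_{p\in[0,1]}(pt-\Psi(p))$ for every real $t$, and likewise for $\hat H$. Hence $\mathbb E\sup_t|H-\hat H|\le27\zeta^{3/2}$. Dividing by $\omega$ bounds the hinge bias in direction $\theta$ by $27D\sqrt\zeta$. By homogeneity the bound extends to $\|\theta\|_2\le1$. A ramp is a difference of two hinges, so $b\le54D\sqrt\zeta$. The last claim of the corollary follows from Theorem 1. ∎

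**Corollary 4.** Theorem 1 gives $\nu(\mathcal A,\mathbb P_1)\to0$. Let $s=\sqrt d/(30M)$, and let $U$ be the union of the balls of radius $s$ around the $X_i$. By Markov's inequality, $\mathbb E\hat{\mathbb P}_1(U)\to1$. Any ball of radius $3s$ has $\mathbb P_0$-measure at most
$$M^d(2\pi e/d)^{d/2}(3s)^d\le2^{-d}.$$
Thus $\mathbb ER^*_{1/2}(1_U)\to0$.

A classifier as in (i) therefore has $\mathbb E\,\mathbb P_0(\hat g=1)\to0$. By the Cauchy–Schwarz inequality, $\mathbb P_1(\hat g=1)\le(M\,\mathbb P_0(\hat g=1))^{1/2}$. Its expected true AM-risk tends to $1/2$.

In (ii), $\hat g(x)=1$ when the ball of radius $2s$ around $x$ contains more synthetic than majority points. Hence $\mathbb P_0(\hat g=1)\le n_02^{-d}$. With probability at least $1-n_0n_12^{-d}$, no majority point is within $3s$ of any $X_i$.

Partition $U$ into $n_1$ cells, each contained in one of its balls. On the preceding event, $\hat g=1$ on every cell that contains a synthetic training point. If the cells have $\hat{\mathbb P}_1$-masses $w_i$, the expected mass of the other cells is $\sum_iw_i(1-w_i)^{n_0}\le n_1/n_0$. So $\mathbb ER^*_{1/2}(\hat g)\to0$, and (i) applies. ∎

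## F Proof of Proposition 5

Let $Q_{n_1}$ be the empirical law of a minority sample from $Q$.

(i) Ramps are averages of half-space indicators. The VC bound and McDiarmid's inequality therefore give $\tau=O(\sqrt{d/n_1})$ such that, for every $Q$, $\|Q_{n_1}-Q\|_{\mathcal F}$ is at most $\tau$ in expectation and with probability at least $1-e^{-d}$. Return $\mathbb P_1$ if $\|Q_{n_1}-\mathbb P_1\|_{\mathcal F}\le\tau$, and return $Q_{n_1}$ otherwise. The output is always within $\tau$ of $Q_{n_1}$, which proves both claims.

(ii) We use moment matching, as in Gollakota et al. (2023). We claim that there is $k=k(\varepsilon)$ with the following property. If the first $k$ moments of a law on $\mathbb R$ are within $1/k$ of those of a centered 1-sub-Gaussian law, then the two laws differ by at most $\varepsilon$ on every translate of $\rho$.

Otherwise, take a sequence of counterexamples with $k\to\infty$. Along a subsequence, the sub-Gaussian laws converge, weakly and in all moments, to a sub-Gaussian law. This limit is determined by its moments, so the other laws converge weakly to it too. Weak convergence is uniform over 1-Lipschitz functions bounded by one, which is a contradiction.

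Now return $\mathbb P_1$ if all empirical monomial moments of degree at most $k$ are within $d^{-k/2}/k$ of those of $\mathbb P_1$. Otherwise return $Q_{n_1}$. This takes polynomial time. For $\|\theta\|_2\le1$, we have $\|\theta\|_1\le\sqrt d$, and $\langle\theta,X\rangle$ is 1-sub-Gaussian under $\mathbb P_1$. The output is therefore always within $\varepsilon$ of $Q_{n_1}$ in $\|\cdot\|_{\mathcal F}$. Since $Q_{n_1}$ has mean $Q$, this gives $b\le\varepsilon$. With $n_1=d^{k+1}$, Hoeffding's inequality shows that the test passes under $\mathbb P_1$ with probability tending to one. ∎
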